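# Approximability of MAX-CUT for Arbitrary Weight Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We attach to every multiset of edge weights an *effective order* $\kappa_\epsilon$. Approximating MAX-CUT on the instances with these weights is equivalent, under randomized polynomial time reductions and up to constants depending on the accuracy, to approximating unrestricted MAX-CUT on $\kappa_\epsilon$ vertices. The same parameter governs MAX-BISECTION and every Boolean MAX-CSP of fixed arity on the hard side of Creignou's dichotomy.

Suppose that, for some $\gamma>0$, 3SAT with $m$ clauses needs circuits of size $2^{m^\gamma}$ for all large $m$. We then determine exactly which families of weights admit a randomized quasi-polynomial approximation scheme, and which are NP-hard to approximate under circuit reductions. A randomized PTAS exists if $\kappa_\epsilon=O(\log n)$ for each $\epsilon$. If the assumption holds for all $\gamma<1$, a PTAS exists only if $\kappa_\epsilon\le(\log n)^{1+o(1)}$ for each $\epsilon$.

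## 1 Introduction

Dense unweighted MAX-CUT has a polynomial time approximation scheme (PTAS), by Arora, Karger and Karpinski [AKK95] and Fernandez de la Vega [FV96]. Fernandez de la Vega and Karpinski [FK97] considered classes of weighted instances in which the distribution of the weights is prescribed and their placement is arbitrary. They obtained a PTAS for the uniformly integrable families of distributions, which they called dense. They proved hardness under three conditions: a lower bound on the tails, a bound on the denominators, and a growth condition. They asked whether the growth condition is needed, and whether density accounts for the approximability of other MAX-SNP-hard problems.

Much more is now known for 0,1 weights. There is a PTAS at density $\Omega(1/\log n)$ [FK02]. At lower densities there are subexponential schemes and hardness results [FK06], [FLP16]. Vertex samples that preserve the maximum cut were studied in [BHHS11] and [BDV18]. Recently Bender and Krauthgamer [BK26] showed that $O(\epsilon^{-2}n/d)$ sampled vertices suffice when the weights lie in $[0,1]$ and the average weighted degree is $d$. There are also sufficient conditions that depend on the placement of the weights, such as core-density [FKKV05]. These results do not classify general distributions, whose mass may sit on a few edges or be spread over unboundedly many scales.

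Our purpose is to give such a classification. Sort the $N=\binom n2$ weights in decreasing order. Let $\kappa_\epsilon$ be the least $K$ such that the ranks between $K$ and $N/K$ carry at most a fraction $\epsilon$ of the total weight. Our main result, Theorem 1, has two parts and uses no complexity assumption.

- Every instance with these weights can be compressed to one on $O_\epsilon(\kappa_\epsilon)$ vertices.
- Every weighted graph whose order is a small multiple of $\kappa_\epsilon$ can be embedded in an instance with exactly these weights.

This enlarges both the approximable and the hard families of [FK97]. Under a circuit lower bound for 3SAT it gives necessary and sufficient conditions and settles the question about the growth condition. It also answers the second question for Boolean constraint satisfaction problems. Combined with the recently announced subexponential algorithms for 3SAT, it gives a PTAS at density $\Omega(1/(\log n\sqrt{\log\log n}))$, which goes beyond [FK02] even for 0,1 weights.

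Several ideas come from earlier work. Assigning the vertices block by block goes back to [FV96] and [GGR96]. Symmetrization, contraction and a second moment bound are used for MAX-CUT in [BK26], which has a better dependence on $\epsilon$ than ours. Our compression treats in addition heavy edges and arbitrary arity. Replicating variables and resampling constraints is a known device [CST01], [T01], and replication is used in [FK97] and [FLP16]. The new point in our embedding is that the number of replicas depends on the rank of the weight being placed, so that all scales encode the same instance.

The paper is organized as follows. Section 2 defines the effective order and section 3 computes it in examples. Section 4 states the theorems. Sections 5 and 6 give the two reductions, and section 7 derives the characterizations. Section 8 returns to the questions of [FK97].

## 2 Definition of the Effective Order

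Fix a domain $D$ of size $q\ge2$, an arity $r\ge2$, and a non-empty set $\Gamma$ of predicates $D^r\to\{0,1\}$, none identically zero. Implied constants may depend on $\Gamma$. A *constraint* applies a predicate of $\Gamma$ to $r$ distinct variables, which form its *scope*. An instance $I$ of MAX-CSP($\Gamma$) lists its variables and a set of constraints with non-negative rational weights of sum 1. We write $val(I,x)$ for the weight satisfied by an assignment $x$, and put
$$\mathrm{loss}(I,x)=\mathrm{Opt}(I)-val(I,x).$$

MAX-CUT is the case $q=r=2$, $\Gamma=\{\ne\}$. In MAX-BISECTION the sizes of the two sides must differ by at most 1. In all these problems $\mathrm{Opt}(I)\ge q^{-r}$, so additive and relative approximation schemes are the same thing. Algorithms and schemes are randomized throughout.

A Boolean $\Gamma$ is *easy* if all its predicates accept $(0,\dots,0)$, or all accept $(1,\dots,1)$, or all are supermodular. The last condition means that every restriction $g$ to two arguments satisfies $g(0,0)+g(1,1)\ge g(0,1)+g(1,0)$. These are the polynomial time cases of the dichotomy in [C95], [KSTW01]. Every other Boolean $\Gamma$ is called *hard*.

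The weight of an $r$-set of variables is the total weight of the constraints with that scope. The *profile* of an instance with $n$ variables is the sorted list
$$w_1\ge w_2\ge\dots\ge w_N\ge0,\qquad N=\binom nr,$$
of these weights. We call $n$ the *order* of the profile.

**Definition 1 (Effective order)** *For a profile $w$ and an integer $K\ge1$, put*
$$\mu_w(K)=\sum_{K<j\le N/K}w_j .$$
*The effective order $\kappa_\epsilon(w)$ is the least $K\le n$ with $\mu_w(K)\le\epsilon$. It is $n$ if there is no such $K$.*

The function $\mu_w$ is non-increasing. For graphs we have $\mu_w(n)=0$.

A *family* $\mathcal W$ is any set of profiles whose bit lengths are bounded by a polynomial in their orders. A problem *on* $\mathcal W$ is its restriction to the instances with profile in $\mathcal W$. The classes of [FK97] are obtained by taking each distribution at all the orders where it can be represented.

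**Definition 2** *A family $\mathcal W$ is rich if there are $\epsilon>0$ and $c$ such that, for every large $k$, it contains a profile $w$ of order at most $k^c$ with $\kappa_\epsilon(w)\ge k$.*

## 3 Some Families of Profiles

In this section $r=2$. The numbers $Nw_j$ are the weights scaled to mean 1. The PTAS of [FK97] uses condition (ii) of their Theorem 1, namely
$$\sum_{j:\,Nw_j>t}w_j\le s_0(t)\quad\text{for all }w\in\mathcal W,\qquad\text{where } s_0(t)\to0\text{ as }t\to\infty. \tag{1}$$

**Proposition 1** *Under (1), $\kappa_\epsilon$ is bounded on $\mathcal W$ for each $\epsilon$.*

PROOF For every $t$ we have $\mu_w(K)\le s_0(t)+t/K$. □

**Proposition 2** *For 0,1 instances with $m\ge1$ edges and $\epsilon<1/2$,*
$$\min(m/2,\,N/m)\le\kappa_\epsilon\le\min(m,\,\lceil N/(\epsilon m)\rceil).$$

PROOF Here $\mu_w(K)=\max\{0,\min(m,\lfloor N/K\rfloor)-K\}/m$. □

**Proposition 3** *Let $w_j$ be proportional to $j^{-a}$, up to bounded factors, where $a\ge0$ is fixed and $a\ne1$. Then $\kappa_\epsilon$ is bounded. For the harmonic profiles, where $w_j$ is proportional to $1/j$, we have $\kappa_\epsilon=\Theta(n^{1-\epsilon})$ for $0<\epsilon<1$.*

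PROOF If $a<1$, the first $N/K$ ranks carry weight $O(K^{a-1})$. If $a>1$, the ranks beyond $K$ carry weight $O(K^{1-a})$. For harmonic profiles and $K\le\sqrt N$,
$$\mu_w(K)=1-\frac{\ln K+O(1)}{\ln n}. \tag{2}$$
□

The next proposition concerns the hard families in Theorems 7 and 8 of [FK97].

**Proposition 4** *Let $F_i$ be distribution functions with mean 1 and finite support, whose probabilities have common denominator $b_i$. Suppose that $t_i\to\infty$, $t_i(1-F_i(t_i))\ge\eta>0$ and $b_i\le t_i^{O(1)}$. Then, for large $i$, $F_i$ has a profile of order $t_i^{O(1)}$ with $\kappa_{\eta/2}\ge t_i$. If the growth condition $t_{i+1}\le t_i^{O(1)}$ also holds, these profiles satisfy Definition 2.*

PROOF Take $n=2b_i\lceil t_i\rceil$, so that $b_i$ divides $N$. At most $N/t_i$ scaled weights exceed $t_i$, and they carry at least a fraction $\eta$ of the total. The largest weight occurs at least $N/b_i$ times, so $w_1\le b_i/N\le t_i^{-2}$. Hence $\mu_w(\lfloor t_i\rfloor)\ge\eta-1/t_i$. Under the growth condition, the first $t_i\ge k$ is at most $k^{O(1)}$. □

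## 4 A Characterization of the Approximable Families

A *reduction* consists of a randomized polynomial time construction of a new instance, and a deterministic polynomial time *decoder* of its solutions. With probability at least $9/10$ over the construction, the stated guarantee must hold for all solutions simultaneously.

**Theorem 1** *Let $\Pi$ be MAX-BISECTION or any MAX-CSP($\Gamma$), and fix $\epsilon\in(0,1)$.*

*(i) There are $C,\delta>0$ and a reduction which maps each instance of $\Pi$ with profile $w$ to an instance with at most $C\kappa_\epsilon(w)$ variables. It decodes solutions of loss at most $\delta$ into solutions of loss at most $2\epsilon$. The new instance belongs to the same MAX-CSP($\Gamma$), or to MAX-CUT if $\Pi$ is MAX-BISECTION.*

*(ii) Let $\Pi$ be MAX-CUT, MAX-BISECTION or a hard Boolean MAX-CSP. For each $\delta\in(0,1)$ there are $c,\delta'>0$ and a reduction which, given any profile $w$ and any MAX-CUT instance on at most $c\kappa_\epsilon(w)$ vertices, constructs an instance of $\Pi$ with profile exactly $w$. It decodes solutions of loss at most $\delta'$ into cuts of loss at most $\delta$.*

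*(iii) For arbitrary $\Gamma$, statement (ii) holds for $\Pi=$ MAX-CSP($\Gamma$) if the given instance is instead one of MAX-CSP($\Gamma$) on at most $c\kappa_\epsilon(w)^{1/(r-1)}$ variables.*

The preprints [O26a], [Cl26] give the following bound; see [KKN26, Theorem 2.2] for this form. We use it only where it is named.

**(A)** *Satisfiability of 3-CNF formulas with $m$ clauses can be decided in time $2^{O(m/\sqrt{\log m})}$.*

**Theorem 2** *For MAX-BISECTION and every MAX-CSP($\Gamma$), a solution of loss at most $2\epsilon$ can be found in time $2^{O_\epsilon(\kappa_\epsilon(w))}|I|^{O(1)}$. Thus there is a PTAS on $\mathcal W$ if $\kappa_\epsilon=O_\epsilon(\log n)$ on $\mathcal W$ for each $\epsilon$. Given (A), the bound $\kappa_\epsilon=O_\epsilon(\log n\sqrt{\log\log n})$ suffices.*

A family need not be computable, and its set of orders can be very thin. For the converse we therefore use a circuit lower bound at all large sizes.

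**SH($\gamma$)** *For all large $m$, no circuit of size $2^{m^\gamma}$ decides satisfiability of 3-CNF formulas with $m$ clauses.*

Taken for all $\gamma<1$, this is a non-uniform, almost-everywhere form of the Satisfiability Hypothesis of Stearns and Hunt [SH90] (see also [MIT26]). It is not contradicted by (A).

We say that $\Pi$ is *NP-hard to approximate on $\mathcal W$ under circuit reductions* if, for some $\delta>0$, 3SAT has polynomial size circuits with oracle gates of the following kind. Each gate receives an instance of $\Pi$ with profile in $\mathcal W$ and returns an arbitrary solution of loss at most $\delta$.

**Theorem 3** *Let $\Pi$ be MAX-CUT, MAX-BISECTION or a hard Boolean MAX-CSP, and let $\mathcal W$ be any family. Assume SH($\gamma$) for some $\gamma>0$.*

*(a) $\Pi$ has a quasi-polynomial time approximation scheme on $\mathcal W$ if and only if $\kappa_\epsilon\le(\log n)^{O_\epsilon(1)}$ on $\mathcal W$ for each $\epsilon$. It has a scheme running in time $2^{n^{o(1)}}|I|^{O(1)}$ if and only if $\kappa_\epsilon\le n^{o(1)}$ for each $\epsilon$.*

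*(b) $\Pi$ is NP-hard to approximate on $\mathcal W$ under circuit reductions if and only if $\mathcal W$ is rich. The "if" part needs no assumption.*

*(c) If SH($\gamma$) holds for all $\gamma<1$ and $\Pi$ has a PTAS on $\mathcal W$, then $\kappa_\epsilon\le(\log n)^{1+o(1)}$ on $\mathcal W$ for each $\epsilon$.*

*Parts (a) and (b) also hold, over any domain, for every MAX-CSP($\Gamma$) to which 3SAT has a polynomial time reduction with a constant gap.*

The gap between Theorems 2 and 3(c) reflects our ignorance about unrestricted MAX-CUT, in the following sense.

**Corollary 1** *Let $g\ge1$ be non-decreasing, with $g(2h)=O(g(h))$. Suppose that MAX-CUT on $h$ vertices can be solved to each fixed loss in time $2^{O(g(h))}|I|^{O(1)}$. Suppose also that some fixed loss requires circuits of size $2^{\Omega(g(h))}$ on unweighted graphs, for all large $h$. Then MAX-CUT has a PTAS on $\mathcal W$ if and only if $g(\kappa_\epsilon)=O_\epsilon(\log n)$ on $\mathcal W$ for each $\epsilon$. The same holds for MAX-BISECTION.*

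The embedding also transfers approximation ratios.

**Theorem 4** *Let $\eta>0$. Suppose that for each large $k$ a profile $w\in\mathcal W$ with $\mu_w(k)\ge\eta$ can be computed in time $k^{O(1)}$. If MAX-CUT or MAX-BISECTION on $\mathcal W$ can be approximated in polynomial time with ratio $1-\theta$, then unrestricted MAX-CUT can be approximated in polynomial time with any fixed ratio below $1-\theta(2-\eta)/\eta$.*

By (2), with $n=k^c$, the harmonic profiles satisfy the hypothesis for every $\eta<1$. They therefore have the same approximation threshold for MAX-CUT as arbitrary graphs. By the hardness theorem announced in [O26b], this threshold is the constant $0.878\ldots$ of [GW95], unless NP $\subseteq$ BPP. Every other power law in Proposition 3 has a PTAS.

REMARK. Scaled to mean 1, the harmonic distributions satisfy $t(1-F(t))\le1/\ln t$ for $t>1$. Their tails are thus too light for the hardness theorems of [FK97]. They even satisfy the tail condition (i) of Theorem 1 in the 1997 report, while violating (1). That tail condition is therefore strictly weaker than (1).

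## 5 Approximation Schemes for Instances of Small Effective Order

We need a sampling lemma. Let $V$ and $\mathcal T$ be finite sets. For each $\tau\in\mathcal T$, let a mass $m(\tau)\ge0$ be given, together with a function $A_\tau$ on $V\times D\times D^{r-1}$ satisfying $|A_\tau(v,a,b)|\le\bar A_\tau(v)$. For $z:\mathcal T\to D^{r-1}$ put
$$g_z(v)=\max_{a\in D}\sum_\tau m(\tau)A_\tau(v,a,z(\tau)),\qquad 
\Theta=\sum_\tau m(\tau)\big(E_v\bar A_\tau(v)^2\big)^{1/2},$$
where $E_v$ is the uniform average over $V$.

**Lemma 1 (Sampling Lemma)** *Let $v_1,\dots,v_s$ be independent and uniform in $V$, and let*
$$\Delta=\max\Big\{0,\ \max_z\Big(\frac1s\sum_i g_z(v_i)-E_vg_z(v)\Big)\Big\}.$$
*Then $E\Delta\le3q^r\Theta/\sqrt s$.*

PROOF See the Appendix.

**Theorem 5** *Given an instance $I$ of MAX-CSP($\Gamma$) with profile $w$, an integer $K\ge1$ and $\epsilon\in(0,1)$, there is a reduction to an instance $J$ with $O(K/\epsilon^3)$ variables whose decoder $y\mapsto x$ satisfies*
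$$\mathrm{loss}(I,x)\le2\,\mathrm{loss}(J,y)+\mu_w(K)+\epsilon .$$
*Its running time is polynomial in $|I|$, $K$ and $1/\epsilon$.*

PROOF Let $V$ be the set of variables. Call the scopes of rank at most $K$ *heavy*, and those of rank greater than $\max(K,N/K)$ *light*. The remaining scopes have total weight $\mu_w(K)$. Let $U$ be the union of the heavy scopes, so that $|U|\le rK$. Let $H(x)$ and $L(x)$ be the heavy and the light weight satisfied by $x$.

Suppose that the entries of $t\in V^r$ form a light scope. Let $\bar A(t)$ be $n^r/r!$ times its weight. For $a\in D^r$, let $A(t;a)$ be $n^r/r!$ times the weight satisfied on this scope when each $t_i$ takes the value $a_i$. For all other $t$, including those with a repeated entry, set both functions to zero. Then $L(x)=E_tA(t;x_t)$, and $A$ is invariant under permuting $t$ and $a$ together.

Since $w_j\le1/j$, a light scope has weight at most $K/N$. As $N\ge(n/r)^r$, this gives $\bar A\le e^rK$. Also $E_t\bar A\le1$. Hence
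$$E_t\bar A(t)^2\le e^rK. \tag{3}$$

*Construction.* Put $B=\lceil3r^2/\epsilon\rceil$ and $s=\lceil C_0K/\epsilon^2\rceil$, where $C_0$ is a large constant. A *layer* is a collection of copies of variables. A copy $c$ has an original $\bar c\in V$ and a mass $m(c)$. Every layer contains one copy of mass $1/n$ of each $u\in U$, and this copy is identified with the variable $u$. The other copies are distinct new variables, chosen in one of two ways.

- A *full* layer has one copy of mass $1/n$ of each $v\notin U$.
- For a *sampled* layer, draw $v_1,\dots,v_s$ independently and uniformly from $V$. For each $i$ with $v_i\notin U$, make a copy of $v_i$ of mass $1/s$.

In both cases the copies of any given $v$ have expected total mass $1/n$.

Draw $B$ independent sampled layers. At *stage* $k$, for $0\le k\le B$, the first $k$ of them have been replaced by full layers. For an assignment $y$ at stage $k$ put
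$$\Phi_k(y)=\frac1{B(B-1)\cdots(B-r+1)}\sum_{c}m(c_1)\cdots m(c_r)\,A(\bar c;y_c),$$
where $c$ ranges over the ordered $r$-tuples of copies from $r$ distinct layers.

The function $H+\Phi_0$ is a non-negative combination of $\Gamma$-constraints on at most $rK+Bs$ variables. Each constraint has distinct variables, because $A$ vanishes when an original is repeated. Let $S>0$ be their total weight. Dividing the weights by $S$ gives $J$.

*One change of layer.* Fix $k\ge1$. Let $\tau$ range over the $(r-1)$-tuples of copies from distinct layers other than $k$. These layers are the same at stages $k-1$ and $k$. Let $m(\tau)$ be the product of the masses in $\tau$, divided by $(B-1)\cdots(B-r+1)$. Put $A_\tau(v,a,b)=A((v,\bar\tau);(a,b))$ for $v\notin U$, and $A_\tau(v,a,b)=0$ for $v\in U$. Put also
$$\bar A_\tau(v)=\bar A(v,\bar\tau),\qquad f_y(v,a)=\sum_\tau m(\tau)A_\tau(v,a,y_\tau).$$

Let $y,y'$ be assignments at stages $k-1$ and $k$ which agree on $U$ and outside layer $k$. Write $y_i$ and $y'_v$ for their values in layer $k$. By the symmetry of $A$,
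$$\Phi_{k-1}(y)-\Phi_k(y')=\frac rB\Big(\frac1s\sum_i f_y(v_i,y_i)-E_vf_y(v,y'_v)\Big), \tag{4}$$
where the terms with $v_i$ or $v$ in $U$ are zero.

Let $\Delta_k$ and $\Theta_k$ be the quantities of Lemma 1 for these data. They do not depend on $y$. Since the layers are independent, every function $\varphi$ on $V^{r-1}$ satisfies $E\sum_\tau m(\tau)\varphi(\bar\tau)=E_{t\in V^{r-1}}\varphi(t)$. We use (3) and Jensen's inequality, and then Lemma 1 conditionally on the other layers, to get
$$E\Theta_k\le\sqrt{e^rK},\qquad E\Delta_k=O(\sqrt{K/s}). \tag{5}$$

*Decoding.* Start from an assignment $y$ of $J$. For $k=1,\dots,B$, replace layer $k$ by a full layer. Give the copy of each $v\notin U$ a value $a$ which maximizes $f(v,a)$ for the current assignment. By (4), this step lowers $\Phi$ by at most $r\Delta_k/B$.

At the end we have $B$ assignments $x^1,\dots,x^B$ of $V$, all equal to $y$ on $U$. Put $x_v=x_v^{b(v)}$, with the $b(v)$ independent and uniform in $\{1,\dots,B\}$. On a given scope the indices $b(v)$ are distinct with probability at least $1-r^2/B$. Since $A\ge0$ and $\Phi_B\le1$, we get $EL(x)\ge\Phi_B-\epsilon/3$. The method of conditional expectations finds an $x$ attaining this bound. Therefore
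$$val(I,x)\ge S\,val(J,y)-\frac rB\sum_k\Delta_k-\frac\epsilon3. \tag{6}$$

*The optimum of $J$.* Let $x^*$ be optimal for $I$. At each stage let $y^*$ give every copy the value of its original, so that $\Phi_B(y^*)=L(x^*)$. Conditionally on the other layers, the bracket in (4) is now the error of a sample mean of one fixed function. This function has $L^2$ norm at most $\Theta_k$. Summing over $k$ gives
$$E|\Phi_0(y^*)-L(x^*)|=O(\sqrt{K/s}).$$
The same computation with $\bar A$ in place of $A$ gives $E|S-(1-\mu_w(K))|=O(\sqrt{K/s})$.

Take $C_0$ large. By (5) and Markov's inequality, with probability at least $9/10$ we have
$$\frac rB\sum_k\Delta_k\le\frac\epsilon3,\qquad \Phi_0(y^*)\ge L(x^*)-\frac\epsilon3,\qquad S\le2 .$$
Then $\mathrm{Opt}(I)\le S\,\mathrm{Opt}(J)+\mu_w(K)+\epsilon/3$. Subtracting (6) completes the proof. □

**Lemma 2** *A cut with sides of sizes $n/2\pm d$, where $d\ge0$, can be turned in polynomial time into a bisection, with a decrease in value of at most $4\lfloor d\rfloor/n$.*

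PROOF Move the $\lfloor d\rfloor$ vertices of least weighted degree out of the larger side. This side has at least $n/2$ vertices, and all the degrees sum to 2. □

**Proof of Theorem 1(i)** Consider first MAX-CSP($\Gamma$). If $\kappa_\epsilon(w)=n$, keep the instance. Otherwise apply Theorem 5 with $K=\kappa_\epsilon(w)$ and accuracy $\epsilon/2$. In both cases $\delta=\epsilon/4$ works.

For MAX-BISECTION put $\lambda=8/\epsilon$. Add $\lambda/N$ to the weight of every pair and divide all weights by $1+\lambda$. This gives a MAX-CUT instance $I'$ with profile $w'$. For $K=\max(\kappa_\epsilon(w),\lceil4\lambda/\epsilon\rceil)$ we have
$$(1+\lambda)\mu_{w'}(K)\le\mu_w(K)+\lambda/K\le5\epsilon/4 .$$
A cut $x$ with sides $n/2\pm d$ satisfies
$$(1+\lambda)\,val(I',x)=val(I,x)+\lambda(n^2/4-d^2)/N .$$
Put $u=\lfloor d\rfloor/n$. The last term is smaller by at least $2\lambda u^2$ than it is for a bisection. Let $x'$ be the bisection given by Lemma 2. Comparing $x$ with an optimal bisection of $I$, we get
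$$\mathrm{loss}(I,x')\le(1+\lambda)\,\mathrm{loss}(I',x)+4u-2\lambda u^2\le(1+\lambda)\,\mathrm{loss}(I',x)+\epsilon/4 .$$
Now apply Theorem 5 to $I'$ with accuracy $\delta=\epsilon/(6(1+\lambda))$. A solution of loss at most $\delta$ gives $\mathrm{loss}(I,x')\le\epsilon/2+5\epsilon/4+\epsilon/4=2\epsilon$. □

**Proof of Theorem 2** Theorem 1(i) leaves an instance $J$ with $h=O_\epsilon(\kappa_\epsilon(w))$ variables. Exhaustive search gives the first bound.

Assume (A). Draw $O(h/\delta^2)$ constraints of $J$ independently according to their weights. By Hoeffding's inequality and a union bound over the $q^h$ assignments, with probability at least $0.99$ the sample preserves all values to within $\delta/2$. It then suffices to solve the sample exactly.

The sum of $m$ bits is computed by a circuit of size $O(m)$. Hence the statement that at least $t$ sampled constraints hold is expressed, with auxiliary variables, by a 3-CNF formula with $O_\delta(h)$ clauses. Polynomially many calls to (A), varying $t$ and fixing the variables one at a time, find an optimal assignment. The time is $2^{O_\epsilon(h/\sqrt{\log h})}|I|^{O(1)}$. This is polynomial when $h=O(\log n\sqrt{\log\log n})$. □

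## 6 Hardness of Instances of Large Effective Order

Let $J$ be an instance in which the scope $T$ has weight $p_T$. We say that $J$ has *width $M$* if it has at most $M$ variables and is given with a positive probability vector $\pi$ on its variables such that
$$p_T\le M\prod_{v\in T}\pi_v\qquad\text{for all }T. \tag{7}$$

**Lemma 3** *Every instance with $h$ variables has width $2r(2h)^{r-1}$. In particular, every weighted graph on $h$ vertices has width $8h$.*

PROOF Put $d_v=\sum_{T\ni v}p_T$ and $\pi_v=d_v/(2r)+1/(2h)$. In (7), bound one factor $\pi_v$ below by $p_T/(2r)$ and the others by $1/(2h)$. □

### 6.1 Embedding an Instance in a Prescribed Profile

**Theorem 6** *There is $c_0=c_0(\Gamma)>0$ with the following property. Let $w$ be a profile of order $n$, let $K\le n$ satisfy $\mu=\mu_w(K)>0$, and let $\epsilon\in(0,1)$. There is a reduction which, given these data and an instance $J$ of width $M\le c_0\epsilon^{r+3}K$, constructs an instance $I$ with profile $w$ and a decoder $x\mapsto y$ such that*
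$$\mu\,\mathrm{loss}(J,y)\le\mathrm{loss}(I,x)+\epsilon, \tag{8}$$
$$\mathrm{Opt}(I)\le1-\mu+\mu\,\mathrm{Opt}(J)+\epsilon. \tag{9}$$
*For MAX-CUT, both statements also hold when $I$ is read as an instance of MAX-BISECTION.*

PROOF By rescaling $\epsilon$, it suffices to assume $\epsilon\le1/4$ and $M\le\epsilon^{r+3}K$, and to obtain errors $O(\epsilon)$. Call $j$ a *middle rank* if $K<j\le N/K$. All sums over $j$ below are restricted to middle ranks.

*Copies.* For each middle rank put $\ell_j=\lceil(Mj/\epsilon)^{1/r}\rceil$. Each variable $v$ of $J$ has copies $(v,1),(v,2),\dots$. The first $\lceil\pi_v\ell_j\rceil$ of them are *available at rank $j$*. The set of available copies grows with $j$, and its size is at most
$$(Mj/\epsilon)^{1/r}+2M. \tag{10}$$
Let $Z$ be the set of copies available at the last middle rank. Since $j\le n^r/K$ and $K\le n$, (10) gives $|Z|\le2\epsilon n$. The variables of $I$ are those of $Z$ and $n-|Z|$ further ones.

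*Placing the middle weights.* Independently for each middle rank $j$, draw a constraint of $J$ according to its weight. Replace each of its variables by an independent uniform copy available at rank $j$. Call the resulting constraint $C_j$. We say that $j$ *collides* if $C_j$ has the same scope as some $C_i$ with $i<j$. If $j$ does not collide, we put $C_j$ into $I$ with weight $w_j$.

Condition on $C_i$ for some $i<j$, and let $T$ be the scope of $J$ from which it came. By (7), the probability that $C_j$ has the same scope as $C_i$ is
$$\frac{p_T}{\prod_{v\in T}\lceil\pi_v\ell_j\rceil}\le\frac M{\ell_j^r}\le\frac\epsilon j .$$
Hence each $j$ collides with probability at most $\epsilon$. The colliding ranks therefore have expected total weight at most $\epsilon$.

*Placing the other weights.* Suppose that $P$ weights have been placed. Their scopes lie inside $Z$. The number $Q$ of $r$-sets meeting $Z$ satisfies $Q\le r|Z|N/n\le2r\epsilon N$. Give the $Q-P$ smallest of the $N-P$ unused weights to the unused $r$-sets meeting $Z$. Their sum is at most
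$$\frac{Q-P}{N-P}\le\frac QN\le2r\epsilon .$$
Give the remaining weights to the $r$-sets disjoint from $Z$, in any order. Each set filled in this step receives one arbitrary constraint. The profile of $I$ is now exactly $w$.

*Concentration.* For an assignment $x$ put $e_j(x)=E\,C_j(x)$. We claim that
$$E\max_x\Big|\sum_jw_j\big(C_j(x)-e_j(x)\big)\Big|=O(\epsilon). \tag{11}$$
Split the middle ranks into the groups $m<j\le2m$, where $m=K,2K,4K,\dots$, and discard empty groups. By (10), the number of copies available to a group is at most
$$(2Mm/\epsilon)^{1/2}+2M\le4\epsilon^2m .$$
For fixed $x$, let $X_x$ be the part of the sum in (11) which comes from this group. It has at most $m$ independent terms, each ranging over an interval of length at most $w_m$. Hoeffding's lemma gives $Ee^{tX_x}\le\exp(t^2mw_m^2/8)$ for all real $t$. There are at most $q^{4\epsilon^2m}$ different variables $X_x$. The usual bound for a maximum of subgaussian variables gives
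$$E\max_x|X_x|\le\Big(\tfrac12mw_m^2\ln\big(2q^{4\epsilon^2m}\big)\Big)^{1/2}=O(\epsilon\,mw_m),$$
where we used $\epsilon^2m\ge M\ge1$. Now $mw_m\le2\sum_{m/2<i\le m}w_i$, and the intervals $(m/2,m]$ are disjoint. Thus $\sum_m mw_m\le2$, however many groups there are. This proves (11).

Let $R(x)$ be the weight satisfied on the scopes disjoint from $Z$. We combine (11) with the bounds on the colliding weights and on the other weights meeting $Z$. By Markov's inequality, with probability at least $9/10$,
$$\Big|val(I,x)-R(x)-\sum_jw_je_j(x)\Big|=O(\epsilon)\quad\text{for all }x, \tag{12}$$
and the colliding weight is $O(\epsilon)$. The latter implies $R(x)\le1-\mu+O(\epsilon)$.

*Decoding.* Given $x$ and a middle rank $j$, let each variable of $J$ take the value of an independent uniform copy available at rank $j$. This random assignment has expected value exactly $e_j(x)$ in $J$. In particular $e_j(x)\le\mathrm{Opt}(J)$, and (9) follows from (12).

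By conditional expectations we find, for each $j$, an assignment of $J$ of value at least $e_j(x)$. Let $y$ be the best of these. Then (12) gives
$$val(I,x)\le R(x)+\mu\,val(J,y)+O(\epsilon).$$
On the other hand, change $x$ on $Z$ so that each copy takes the value of its original in an optimal assignment of $J$. This leaves $R$ unchanged and makes every $e_j$ equal to $\mathrm{Opt}(J)$. Hence
$$\mathrm{Opt}(I)\ge R(x)+\mu\,\mathrm{Opt}(J)-O(\epsilon). \tag{13}$$
Subtracting gives (8).

Finally, suppose that $x$ is a bisection. We changed at most $2\epsilon n$ vertices, so Lemma 2 restores a bisection at a cost of at most $8\epsilon$. Thus (13), and with it (8), holds for MAX-BISECTION. So does (9), since every bisection is a cut. □

### 6.2 Boolean Constraints of Higher Arity

For $r>2$, Lemma 3 loses a power. In the Boolean case we avoid this loss by filling all but two positions of each constraint from a fixed set of variables. The gadgets are of the kind used in [C95] and [KSTW01]. We give the proof because we need to control the width.

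**Lemma 4** *Let $\Gamma$ be Boolean and hard. From a MAX-CUT instance $G$ on $h$ vertices one can construct in polynomial time an instance $J$ of MAX-CSP($\Gamma$) of width $O(h)$, whose variables include the vertices of $G$, such that $\mathrm{loss}(G,y|_G)=O(\mathrm{loss}(J,y))$ for all $y$.*

PROOF Take disjoint sets $X_0,X_1$ of $2r$ new variables each, called *pins*. Let $z^*$ equal $i$ on $X_i$. Let $\mathcal Q$ be the set of all constraints on the pins which $z^*$ satisfies.

We claim that if $z$ satisfies all of $\mathcal Q$, then either $z=z^*$, or $z$ is the complement of $z^*$ and all predicates of $\Gamma$ are invariant under complementation.

To see this, let $\phi(i)$ be a value which $z$ takes on at least $r$ pins of $X_i$, and call these pins typical. If $f\in\Gamma$ accepts $e$, then $f$ applied to distinct typical pins from $X_{e_1},\dots,X_{e_r}$ belongs to $\mathcal Q$. Hence $f$ accepts $\phi(e)$. Since $\Gamma$ is hard, $\phi$ is not constant. If $\phi$ exchanges 0 and 1, all predicates are invariant under complementation, and we replace $z$ by its complement. So we may assume that $\phi$ is the identity.

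Suppose that a pin of $X_0$ has value 1. Using it in place of one typical pin shows that changing a 0 to a 1 preserves acceptance by every $f\in\Gamma$. Then every $f$ accepts $(1,\dots,1)$, a contradiction. The argument for $X_1$ is symmetric, and the claim follows.

With the pins set to $z^*$, we can realize any restriction of a predicate. Some predicate rejects $(0,\dots,0)$ and accepts another point. A monotone path between the two points yields the unary restriction $a\mapsto a$. In the same way we obtain $a\mapsto1-a$. There is also a binary restriction $g$ with
$$\rho=g(0,1)+g(1,0)-g(0,0)-g(1,1)\ge1 .$$
For some integer $\beta$ we have
$$g(a,b)+g(b,a)=\rho\,[a\ne b]+\beta(a+b)+\text{const}.$$
Adding unary restrictions cancels the linear term. This gives a gadget with a constant number $k$ of constraints, whose value under $z^*$ is $\rho\,[a\ne b]$ plus a constant.

Put this gadget on each edge $uv$ of $G$, always with the same pins, and give each of its constraints the weight $p_{uv}$ of the edge. Give each constraint of $\mathcal Q$ weight $k+1$. The total weight is the constant $S=k+(k+1)|\mathcal Q|$. Dividing by $S$ gives $J$.

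Before this division, an assignment which violates $\mathcal Q$ has loss at least $(k+1)-k=1$. An assignment which satisfies $\mathcal Q$ has, by the claim, loss at least $\rho$ times the loss of its cut. Hence $\mathrm{loss}(G,y|_G)\le S\,\mathrm{loss}(J,y)$ in both cases.

It remains to bound the width. Give each pin probability $1/(8r)$, and each vertex $v$ of weighted degree $d_v$ probability $d_v/8+1/(4h)$. A scope containing two vertices $u,v$ has weight at most $d_u$, and the product of its probabilities is $\Omega(d_u/h)$. A scope containing at most one vertex has weight at most 1, and the product is $\Omega(1/h)$. So (7) holds with $M=O(h)$. □

### 6.3 End of the Proof of Theorem 1

We may assume $\kappa_\epsilon(w)\ge2$. Put $K=\kappa_\epsilon(w)-1$, so that $K\ge\kappa_\epsilon(w)/2$ and $\mu_w(K)>\epsilon$.

For MAX-CUT, for MAX-BISECTION, and in part (iii), Lemma 3 shows that the given instance has width $O(cK)$ when $c\le1$. For small $c$ we can apply Theorem 6 with accuracy $\epsilon\delta/2$. By (8), $\delta'=\epsilon\delta/2$ has the required property. For a hard Boolean $\Gamma$, apply Lemma 4 first and divide $\delta$ by its constant. □

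## 7 Proofs of Theorems 3 and 4

We use Dinur's PCP theorem of nearly linear size [D07], followed by the linear size reductions of [PY91]. Together they give a constant $\delta_0>0$ and a polynomial time map from 3-CNF formulas with $m$ clauses to pairs $(G,t)$. Here $G$ is a MAX-CUT instance on $m(\log m)^{O(1)}$ vertices. We have $\mathrm{Opt}(G)\ge t$ if the formula is satisfiable, and $\mathrm{Opt}(G)<t-\delta_0$ otherwise. Thus any cut of loss at most $\delta_0$ decides the formula.

**Proof of Theorem 3(a) and (c)** The "if" statements in (a) follow from Theorem 2.

For the converse fix $\epsilon$, and take $c,\delta'$ from Theorem 1(ii) with $\delta=\delta_0$. Suppose that loss $\delta'$ can be achieved on $\mathcal W$ in time $T(n)|I|^{O(1)}$. Fix $\beta>1$. Let $w\in\mathcal W$ have order $n$, let $\kappa=\kappa_\epsilon(w)$ be large, and put $m=\lfloor\kappa^{1/\beta}\rfloor$.

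The graph of a formula with $m$ clauses has at most $c\kappa$ vertices. We embed it in $w$, run the algorithm and decode. After $O(m\log m)$ repetitions, keeping the best cut, some fixed choice of the random bits works for all formulas with $m$ clauses. We wire these bits and $w$ into a circuit. This circuit has size $(nT(n))^{O(1)}$ and decides satisfiability. By SH($\gamma$),
$$\kappa_\epsilon(w)=O\big((\log(nT(n)))^{\beta/\gamma}\big). \tag{14}$$
This proves (a). For (c), take $T$ polynomial and let $\beta$ and $\gamma$ tend to 1. □

**Proof of Theorem 3(b)** Suppose that $\mathcal W$ is rich, with parameter $\epsilon$. For every large $m$ it contains a profile of order $m^{O(1)}$ with $\kappa_\epsilon\ge m^2$. The construction above, with oracle gates in place of the algorithm, gives polynomial size circuits. The random bits can be fixed independently of the answers of the oracle, because the guarantee of a reduction holds for all solutions simultaneously.

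Conversely, suppose that there are oracle circuits of size $m^d$ for loss $\delta$, and that $\mathcal W$ is not rich. Put $\epsilon=\delta/2$ and $a=\lceil2/\gamma\rceil$. For infinitely many $k$, every profile in $\mathcal W$ of order at most $k^{ad}$ has $\kappa_\epsilon<k$.

For such a $k$ take $m=k^a$. Replace each oracle gate by the algorithm of Theorem 2, repeated and with its random bits fixed so that it succeeds on all possible queries. We obtain circuits for 3SAT of size $2^{O(k)}m^{O(1)}$. For large $k$ this is less than $2^{k^2}\le2^{m^\gamma}$, contradicting SH($\gamma$).

For the last sentence of Theorem 3, use the assumed gap reduction and Theorem 1(iii). Formulas with $m$ clauses then embed as soon as $\kappa_\epsilon$ exceeds a fixed power of $m$. This only changes constant exponents in the proofs of (a) and (b). □

**Proof of Corollary 1** If $g(\kappa_\epsilon)=O_\epsilon(\log n)$, combine Theorem 1(i) with the assumed algorithm. Conversely, a PTAS and Theorem 1(ii) give, as above, circuits of size $n^{O(1)}$ which achieve any fixed loss on graphs with $\lfloor c\kappa_\epsilon\rfloor$ vertices. Hence $g(\lfloor c\kappa_\epsilon\rfloor)=O(\log n)$ when $\kappa_\epsilon$ is large. In both directions, the condition $g(2h)=O(g(h))$ absorbs the constant factor in the number of vertices. □

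**Proof of Theorem 4** Let $J$ be a weighted graph on $h$ vertices and fix a small $\epsilon$. Take $k=O_\epsilon(h)$ large enough for Lemma 3 and Theorem 6, and compute $w\in\mathcal W$ with $\mu=\mu_w(k)\ge\eta$. Its order exceeds $k$, since $\mu>0$. Embed $J$ and run the assumed algorithm. By (8), (9) and $\mathrm{Opt}(J)\ge1/2$,
$$\mathrm{loss}(J,y)\le\theta\Big(\frac{1-\mu}\mu+\mathrm{Opt}(J)\Big)+\frac{2\epsilon}\mu\le\Big(\theta\,\frac{2-\eta}\eta+\frac{4\epsilon}\eta\Big)\mathrm{Opt}(J).$$
Since $\epsilon$ is arbitrary, the theorem follows. □

## 8 Summary and Conclusions

For the purpose of approximation schemes, prescribing the weights of a graph amounts to prescribing a number of vertices, its effective order.

Under SH($\gamma$) for some $\gamma>0$, the first question of [FK97] has a twofold answer. The growth condition is not needed to exclude a PTAS. Without it, Proposition 4 still gives $\kappa_{\eta/2}\ge n^{\Omega(1)}$ infinitely often, and Theorem 3(a) excludes even time $2^{n^{o(1)}}$.

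The condition cannot, however, be dropped from the NP-hardness statement. Consider the 0,1 instances with densities $1/t_i$, where $t_1=2$ and $t_{i+1}=2^{t_i}$. Fix $c$ and $\epsilon$, and put $k=t_i^2$ with $i$ large. Every instance of order at most $k^c$ has density at least $1/t_i$, and so has $\kappa_\epsilon\le\lceil t_i/\epsilon\rceil<k$. This family is not rich. Under the same assumption, it neither has a PTAS nor is NP-hard to approximate.

As to the second question, density is sufficient for a PTAS for every MAX-CSP, by Theorem 2 and the proof of Proposition 1. It is not necessary, as the power laws with $a>1$ show. The effective order gives a common criterion for all hard Boolean problems.

We leave two questions open. The exact PTAS threshold, within a factor $(\log n)^{o(1)}$, depends on the unknown complexity of unrestricted MAX-CUT. Also, for non-Boolean domains and $r\ge3$, we do not know whether the exponent $1/(r-1)$ in Theorem 1(iii) can be replaced by 1.

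## Appendix

**Proof of the Sampling Lemma (Lemma 1).** Let $\sigma_i$ and $\sigma_{ia}$ denote independent uniform signs. We use Maurer's inequality [M16]. If $\mathcal F$ is a finite class of maps $V\to\mathbb R^D$, and $\psi:\mathbb R^D\to\mathbb R$ is 1-Lipschitz for the Euclidean norm, then for fixed $v_1,\dots,v_s$,
$$E\max_{f\in\mathcal F}\sum_i\sigma_i\psi(f(v_i))\le\sqrt2\;E\max_{f\in\mathcal F}\sum_{i,a}\sigma_{ia}f(v_i)_a .$$

Let $\mathcal F$ consist of the zero map and the maps $f_z$ given by
$$f_z(v)_a=\sum_\tau m(\tau)A_\tau(v,a,z(\tau)).$$
Let $\psi$ be the largest coordinate. Then $g_z=\psi\circ f_z$, and the zero map accounts for the 0 in the definition of $\Delta$. Symmetrization followed by Maurer's inequality gives
$$E\Delta\le\frac2s\,E\max_{f\in\mathcal F}\sum_i\sigma_i\psi(f(v_i))\le\frac{2\sqrt2}s\,E\max_{f\in\mathcal F}\sum_{i,a}\sigma_{ia}f(v_i)_a .$$
The last maximum is at most
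$$\sum_\tau m(\tau)\sum_{a\in D}\ \sum_{b\in D^{r-1}}\Big|\sum_i\sigma_{ia}A_\tau(v_i,a,b)\Big| .$$
By the Cauchy–Schwarz inequality, each absolute value has expectation at most $(s\,E_v\bar A_\tau(v)^2)^{1/2}$. Hence $E\Delta\le2\sqrt2\,q^r\Theta/\sqrt s\le3q^r\Theta/\sqrt s$. □
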